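# MONOTONE DENSITIES AND ACYCLIC DIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

Insert random arcs between $n$ vertices and, whenever a cycle closes, delete every vertex from which it can be reached. For every $n$ and every density which is completely monotone on its support, the deletion times in a process of this kind reproduce exactly the law of the Grenander estimator. For the exponential density this gives the finite sample law of the whole estimator in closed form, with the deformed exponential function in the role of the Airy function. In the other direction, Groeneboom's jump process is identified as the scaling limit of the graph process when the density is strictly decreasing. We also find the asymptotic probability that a critical directed graph is acyclic, for independent in- and out-weights normally attracted to stable laws with indices in $(1,2]$. Reversal of the arcs then yields a reciprocity law for boundary crossing, in which noise and boundary change places.

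MATHEMATICS SUBJECT CLASSIFICATION: Primary: 62E15, 62G07. Secondary: 05C80, 60G52, 60J65.

KEY WORDS & PHRASES: Grenander estimator, concave majorant, exact distributions, random directed graphs, self-organized criticality, Chernoff's distribution.

## 1. INTRODUCTION

Let $F_n$ be the empirical distribution function of a sample $X_1,\dots,X_n$ from a decreasing density $f$ on $(0,\infty)$. The estimator $f_n$ of Grenander (1956) is the left derivative of the least concave majorant of $F_n$. If $U_n(a)$ is the last point at which $F_n(t)-at$ is maximal, then, for $a,t>0$,

$$f_n(t)\ge a\iff U_n(a)\ge t. \tag{1.1}$$

Groeneboom (1985) based the local and global limit theory of $f_n$ on this inversion and on the jump process $V$. Here $V(y)$ is the last maximizer of $W(z)-(z-y)^2$, and $W$ is two-sided Brownian motion. He found the jump rate of $V$ as a product of three factors: the length of the jump, a first exit density, and a quotient of two values of

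$$u_2(t)=\lim_{x\downarrow0}x^{-1}P\{W(z)<x+2tz+z^2\text{ for all }z\ge0\}. \tag{1.2}$$

The same function gives the density $\frac12u_2(t)u_2(-t)$ of $V(0)$, due to Chernoff (1964). Groeneboom (1989) expressed these quantities in Airy functions.

All of this concerns the limit $n\to\infty$. For fixed $n$ there is a structure theory when $f$ is *uniform*. By Sparre Andersen (1954), the steps of $f_n$ then divide the sample as the cycles divide a random permutation. See Groeneboom & Pyke (1983), Groeneboom (2019) and, for regression with a constant mean, Soloff et al (2019). For other densities single probabilities can be computed from recursions for order statistics, as in Daniels (1945), but we know of no counterpart of the random permutation.

We show that a random directed graph is such a counterpart. In the simplest case each of the $n^2$ arcs on $n$ vertices, loops included, appears at rate one. When a cycle forms, all vertices leading to it are deleted. If $k$ vertices are deleted at time $s$, draw a step of height $1/(ns)$ and length $ks$. *The staircase so obtained has exactly the law of the Grenander estimator of a standard exponential sample.*

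Section 2 proves this for all densities which are completely monotone on their support, as a case of a more general invariance theorem. Section 3 uses the graph to solve the exponential case for every $n$. Sections 4 and 5 use the estimator to obtain limit theorems for the graph, and end with the reciprocity law.

Several ingredients have a history. Replacing random contacts by individual thresholds is a device of Sellke (1983). A static relation between acyclic automata and parking functions is in Priez (2015). Processes which freeze parts of an undirected random graph are studied by Ráth (2009) and Contat & Curien (2023), and Brownian motion with parabolic drift entered random graph theory with Aldous (1997). The correspondence between deletion times and the concave majorant appears to be new.

## 2. A RANDOM GRAPH FOR THE GRENANDER ESTIMATOR.

We start with living vertices $1,\dots,n$ and no arcs. Loops count as cycles. When the graph on the living vertices acquires a directed cycle, all vertices from which that cycle can be reached in this graph are deleted at once. Let $T_v$ be the deletion time of $v$, and $R_n(s)=\#\{v:T_v>s\}$. Arcs arrive in one of two ways.

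*Model A.* Let $\Lambda_1,\dots,\Lambda_n$ be i.i.d. and positive. Given these, the arcs $v\to w$ appear after independent exponential times with rates $\Lambda_v$. Put
$$F(t)=1-Ee^{-t\Lambda_1},\qquad t\ge0 .$$

*Model B.* Vertex $v$ owns $D_v\ge1$ outgoing arcs, where the $D_v$ are i.i.d. with generating function $G$. Each arc has an independent uniform label in $[0,h]$. It is laid when the *clock* $\int_0^sR_n(r)\,dr$ reaches its label, and its head is then chosen uniformly among the living vertices. Put
$$F(t)=1-G(1-t/h),\qquad 0\le t\le h .$$

By Bernstein's theorems (Feller (1971), VII.2 and XIII.4), $f=F'$ ranges over all densities which are completely monotone on an interval $(0,h)$, $h\le\infty$, and vanish outside it. Model A includes the exponential and Lomax densities, and the gamma and Weibull densities with shape below one. In Model B, $D_v=1$ gives the uniform density and $D_v=2$ the triangular one.

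**THEOREM 2.1.** *In Model A or B, let $f_n$ be the Grenander estimator of a sample $X_1,\dots,X_n$ from $F$. Then, for every $n$,*

$$\big(f_n(X_1),\dots,f_n(X_n)\big)\overset{\mathcal L}{=}\Big(\frac1{nT_1},\dots,\frac1{nT_n}\Big). \tag{2.1}$$

*Remark 2.1.* The left side determines $f_n$, since a step of height $1/(ns)$ carrying $k$ observations has length $ks$. Thus we may identify

$$U_n\Big(\frac1{ns}\Big)=\sum_vT_v1_{\{T_v\le s\}},\qquad R_n(s)=n-nF_n\Big(U_n\Big(\frac1{ns}\Big)\Big), \tag{2.2}$$

simultaneously for all $s>0$.

The reason for (2.1) is that the estimator and the graph belong to one class of processes, within which the law does not vary. To define it, fix weights $\mu_v>0$, distribution functions $F_v$ on $(0,\infty]$, and $h\le\infty$. Write $\mu(B)=\sum_{v\in B}\mu_v$, and $|y|=\sum_w\mu_wy_w$ for $y\in[0,\infty)^n$.

A *rule* for vertex $v$ is a jointly measurable random function $\chi_v(y,C)\in\{0,1\}$, defined for $|y|\le h$ and sets of vertices $C$. We read $\chi_v(y,C)=1$ as "$v$ is held by $C$ when the vertices have ages $y$". We require:

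(R1) $\chi_v(y,C)$ is nondecreasing in $C$;

(R2) $s\mapsto\chi_v(y\wedge s,C)$ is nondecreasing and right continuous, the minimum being taken in each coordinate;

(R3) the rules of different vertices are independent, and
$$P\{\chi_v(y,C)=1\}=F_v\Big(\sum_{w\in C}\mu_wy_w\Big).$$

Only these one-dimensional marginals of a rule are prescribed.

At time $s$ vertex $w$ has age $y_w(s)=T_w\wedge s$. If $D$ is the set already deleted, a nonempty set $B$ of living vertices is a *deadlock* when $\chi_v(y(s),D\cup B)=1$ for all $v\in B$. By (R1) a union of deadlocks is a deadlock. As soon as a deadlock exists, the largest one is deleted. The process runs as long as $|y(s)|\le h$.

**THEOREM 2.2.** *For given weights and given $h$, the joint law of the deleted sets and their deletion times depends on the rules only through $F_1,\dots,F_n$.*

*Proof.* A *history* $H$ is a sequence $(B_1,s_1),\dots,(B_r,s_r)$ of disjoint nonempty sets and nondecreasing times. Put $s_H=s_r$ and $t_H=\sum_is_i\mu(B_i)$; both are zero for the empty history. For $s\ge s_H$ let $y_H(s)$ have coordinates $s_i$ on $B_i$ and $s$ elsewhere. We consider only times $s\ge s_H$ with $|y_H(s)|\le h$. Deadlocks *for $H$* at time $s$ are defined with the ages $y_H(s)$ and with $D=\bigcup B_i$.

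For a set $R$ disjoint from $D$, let $\sigma(H,R)$ be the first time at which $R$ contains a deadlock for $H$, or $\infty$ if there is none. By (R2), deadlocks persist and a finite first time is attained. Note that $\sigma(H,R)$ depends only on the rules of the vertices in $R$. Define

$$p(H,R,s)=P\{\sigma(H,R)>s\},$$
$$\nu(H,B,ds)=P\{\sigma(H,B)\in ds,\text{ and }B\text{ is itself a deadlock at that time}\}.$$

Write $H'=H+(B,s)$ for the extended history, so that $y_{H'}(s)=y_H(s)$. We claim that a deadlock $B\subset R$ at time $s$ is the largest one in $R$ if and only if $\sigma(H',R\setminus B)>s$. Indeed, if $B'\subset R\setminus B$ is a deadlock for $H'$ at time $s$, then $B\cup B'$ is one for $H$. Conversely, if $C\subset R$ is a deadlock for $H$ not contained in $B$, then $C\setminus B$ is one for $H'$, by (R1).

The rules in $B$ and in $R\setminus B$ are independent. Decomposing according to the largest deadlock, we get

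$$1=p(H,R,s)+\sum_{\emptyset\ne B\subset R}p\big(H+(B,s),R\setminus B,s\big)\prod_{v\in B}F_v\big(t_H+s\mu(B)\big). \tag{2.3}$$

Since $p(H,\emptyset,s)=1$, induction on the size of $R$ shows that $p$ is determined by the $F_v$.

A deadlock which exists before time $s$ is contained in the largest deadlock at time $s$. Hence the claim also gives the equivalence

$$\begin{gathered}\sigma(H,R)=s,\text{ with largest deadlock }B\\ \iff\ \sigma(H,B)=s,\ \ B\text{ is a deadlock at }s,\ \ \sigma(H',R\setminus B)>s.\end{gathered} \tag{2.4}$$

Conditioning on the rules in $B$, we find

$$P\{\sigma(H,R)\in ds\}=\sum_{\emptyset\ne B\subset R}\nu(H,B,ds)\,p\big(H+(B,s),R\setminus B,s\big). \tag{2.5}$$

The left side is determined by $p$, and the term $B=R$ on the right is $\nu(H,R,ds)$. A second induction shows that $\nu$ is determined by the $F_v$.

Now fix disjoint nonempty sets $B_1,\dots,B_r$, and let $R$ be the set of remaining vertices. Starting from the empty history $H_0$, put $s_i=\sigma(H_{i-1},B_i)$ and $H_i=H_{i-1}+(B_i,s_i)$, as long as these times are finite. Then $H_i$ depends only on the rules in $B_1\cup\dots\cup B_i$.

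Apply (2.4) for $i=r,r-1,\dots,1$. It follows that the process deletes exactly $B_1,\dots,B_r$, in this order, if and only if $s_1<\dots<s_r<\infty$, each $B_i$ is a deadlock for $H_{i-1}$ at $s_i$, and $\sigma(H_r,R)=\infty$. The $s_i$ are then the deletion times. By independence, the probability of this outcome is

$$1_{\{s_1<\dots<s_r\}}\prod_{i=1}^r\nu(H_{i-1},B_i,ds_i)\ \inf_s p(H_r,R,s). \tag{2.6}$$

This involves only $p$ and $\nu$. $\square$

The same argument gives the law of the history up to a time $s\ge s_r$: the last factor of (2.6) is replaced by $p(H_r,R,s)$.

*Proof of Theorem 2.1.* First take independent $X_v\sim F_v$ and the *threshold rules*
$$\chi_v(y,C)=1\Big\{X_v\le\sum_{w\in C}\mu_wy_w\Big\}.$$
Put $S(t)=\sum_v\mu_v1_{\{X_v\le t\}}$. Suppose inductively that $t=t_H$ is a vertex of the concave majorant of $S$, and that the deleted set is $\{v:X_v\le t\}$.

If $B$ is a deadlock at time $s$, then $u=t+s\mu(B)$ satisfies $S(u)-S(t)\ge(u-t)/s$, and $B\subset\{v:t<X_v\le u\}$. Conversely, if this inequality holds for some $u>t$, then $\{v:t<X_v\le u\}$ is a deadlock. So the next deletion time is the reciprocal slope of the next segment of the concave majorant. The deleted set consists of the observations under that segment, and $t_H$ moves to its right endpoint.

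For unit weights this says $T_v=1/(nf_n(X_v))$. The final value of the clock is $\max X_v$, so the process is not stopped prematurely if $h=\infty$ or $F(h)=1$.

It remains to exhibit the graph processes as systems of rules with unit weights. In Model A let $\xi_{vw}$ be the arrival time of $v\to w$. Put $\chi_v(y,C)=1$ if $\xi_{vw}\le y_w$ for some $w\in C$. Then (R1)–(R3) hold with $h=\infty$.

In Model B give each arc an independent uniform ordering of the vertices. Given $y$, an arc with label $\ell\le|y|$ is laid at the first time $r$ with $|y\wedge r|=\ell$. Its head is the first vertex $w$ in its ordering with $y_w\ge r$. Put $\chi_v(y,C)=1$ if some arc of $v$ is laid into $C$. Conditions (R1) and (R2) are clear. The speed of the clock equals the number of available heads, so an arc is laid into $w$ with probability $y_w/h$. This gives (R3).

In both models a survivor has no arc into a deleted set, by maximality of that set, and deleted vertices receive no further arcs. A deadlock is therefore a set of living vertices each of which has an arc into the set. One exists exactly when there is a cycle, and the largest consists of the vertices which lead to a cycle. Theorem 2.2 now gives (2.1). $\square$

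For later use we record that, for any system of rules and any $s>0$ with $s\sum\mu_v\le h$,

$$P\{\text{no deletion in }[0,s]\}=P\{S(t)<t/s\text{ for all }t>0\}. \tag{2.7}$$

*Remark 2.2.* Theorem 2.2 needs no monotonicity of the density. For example, let arcs $v\to w$ arrive in independent unit Poisson processes while $w$ lives, and let $v$ be held by $C$ if it has at least $r$ arcs into $C$. The deletion times are then given by the concave majorant of a sample from the gamma distribution with shape $r$.

## 3. ANALYTICAL SOLUTION FOR THE EXPONENTIAL DENSITY.

Let $f(t)=e^{-t}$ and write $q=e^{-s}$. The *deformed exponential function* is
$$\mathcal E_q(z)=\sum_{j\ge0}q^{j(j-1)/2}\frac{(-z)^j}{j!}.$$
Define polynomials $A_k$ and $C_m$ by

$$\frac1{\mathcal E_q(z)}=\sum_{k\ge0}\frac{A_k(q)\,z^k}{k!\,q^{k(k+1)/2}},\qquad-\log\mathcal E_q(z)=\sum_{m\ge1}\frac{C_m(q)\,z^m}{m!\,q^{m(m+1)/2}}. \tag{3.1}$$

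Thus $A_0=1$, $A_1=C_1=q$, $A_2=q^3(2-q)$ and $C_2=q^3(1-q)$. By (2.2), $R_n(s)$ is the number of observations at which $f_n<1/(ns)$.

**THEOREM 3.1.** *Let $f_n$ be based on $n$ standard exponential observations.*

(i) *Let $m_1+\dots+m_r=n$ with $m_i\ge1$, let $k_i=n-m_1-\dots-m_i$, and let $0<s_1<\dots<s_r$. The probability element for $f_n$ to have successive steps of heights $1/(ns_i)$ and lengths $m_is_i$ is*

$$n!\prod_{i=1}^r\frac{m_i^2}{m_i!}\,C_{m_i}(e^{-s_i})\,e^{-m_ik_is_i}\,ds_i. \tag{3.2}$$

(ii) *$R_n$ is a Markov jump process. At time $s$ it jumps from $k$ to $k-m$ at the rate*

$$m\cdot\frac{A_{k-m}(q)}{A_k(q)}\cdot\binom km m\,C_m(q)\,q^{m(k-m)}. \tag{3.3}$$

(iii) *For $0\le k\le n$,*

$$P\{R_n(s)=k\}=A_k(q)\Big\{1-\sum_{m=1}^{n-k}\binom{k+m-1}{k}q^{mk}C_m(q)\Big\}. \tag{3.4}$$

(iv) *For $t>0$,*

$$P\Big\{f_n(t)\ge\frac1{ns}\Big\}=\sum_{m=1}^nm\binom nmA_{n-m}(q)\int_t^\infty e^{-(n-m+1)u}Q_m(u)\,du, \tag{3.5}$$

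*where*
$$Q_m(u)=(1-e^{-u})^{m-1}-\sum_{1\le j\le m\wedge(u/s)}\binom{m-1}{j-1}q^{-j^2}C_j(q)\,e^{-(j-1)u}\,(1-e^{js-u})^{m-j}.$$

*Remark 3.1.* The three factors of (3.3) correspond to those in formula (4.9) of Groeneboom (1985), and each has a meaning in the graph. The jump length $m$ counts the possible heads of the arc which closes the cycle. The function $u_2$ becomes the probability $A_k$ of being acyclic. The first exit density becomes the expected number of $m$-sets which are acyclic with a single sink and receive no arc from outside.

*Remark 3.2.* In Groeneboom (1989), $u_2$ is obtained from the reciprocal of the Airy function, and the first exit density from a sum over its zeros. Here $A_k$ is obtained from $1/\mathcal E_q$. Since $\mathcal E_q$ is entire of order zero, Hadamard's theorem gives
$$C_m(q)=(m-1)!\,q^{m(m+1)/2}\sum_iz_i^{-m},$$
where the $z_i$ are its zeros. Formula (3.4) is the finite sample form of Chernoff's product.

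*Proof.* Consider the graph on $k$ vertices in which each of the $k^2$ arcs is absent with probability $q$, independently. Let $N$ be its number of sinks, that is, of vertices without outgoing arcs. We use the counting argument of Robinson (1973) and Gessel (1996). A given set of $j$ vertices consists of sinks with probability $q^{jk}$. The graph is then acyclic exactly when the graph on the other vertices is. With $\tilde A_k=P\{\text{acyclic}\}$ this gives
$$E\big[(1+y)^N;\text{ acyclic}\big]=\sum_j\binom kjy^jq^{jk}\tilde A_{k-j}.$$

Multiply by $z^k/(k!\,q^{k(k+1)/2})$ and sum over $k$, as formal power series. The right side becomes
$$\mathcal E_q(-yz)\sum_k\frac{\tilde A_kz^k}{k!\,q^{k(k+1)/2}}.$$
A nonempty acyclic graph has a sink, so $y=-1$ gives $\tilde A_k=A_k(q)$. Differentiation at $y=-1$ produces $-z\mathcal E_q'(z)/\mathcal E_q(z)$, whence $P\{\text{acyclic},N=1\}=kC_k(q)$. Thus $C_k(q)$ is the probability of being acyclic with a prescribed vertex as the only sink.

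We compute $p$ and $\nu$ for the empty history in Model A, with $\Lambda_v=1$. Clearly $p(\emptyset,R,s)=A_k(q)$ if $R$ has $k$ elements. An $m$-set is a deadlock exactly when its induced graph has no sink. This happens at the time of its first cycle exactly when an arc $v\to w$ is added to an acyclic graph whose only sink is $v$. There are $m^2$ choices of $(v,w)$, and an absent arc arrives at rate one. Hence $\nu(\emptyset,B,ds)=m^2C_m(q)\,ds$.

By the proof of Theorem 2.2 the threshold rules have the same $p$ and $\nu$. Writing $X_{j:k}$ for exponential order statistics, we have therefore shown that

$$\begin{gathered}P\{X_{j:k}>js,\ j\le k\}=A_k(q),\\ P\{X_{m:m}/m\in ds;\ X_{j:m}>js,\ j<m\}=m^2C_m(q)\,ds.\end{gathered} \tag{3.6}$$

For a general history and $s>s_H$, the threshold rules give the same events with all observations shifted by $t_H$. By lack of memory,
$$p(H,R,s)=e^{-kt_H}A_k(q),\qquad\nu(H,B,ds)=e^{-mt_H}m^2C_m(q)\,ds.$$

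Insert this in (2.6) and sum over the $n!/\prod m_i!$ labellings. Since $\sum_im_it_{H_{i-1}}=\sum_im_ik_is_i$, we obtain (i).

Given a history up to time $s$ with $k$ survivors, the next deletion has size $m$ and occurs in $ds'$ with probability
$$\binom kmm^2C_m(e^{-s'})\,e^{-m(k-m)s'}\,\frac{A_{k-m}(e^{-s'})}{A_k(e^{-s})}\,ds'.$$
This depends on the history only through $k$, which proves (ii).

For (iii), the spacings $\Delta_i=X_{n-i+1:n}-X_{n-i:n}$, with $X_{0:n}=0$, are independent exponentials with rates $i$. The event $R_n(s)=k$ says that $js-X_{j:n}$ is maximal at $j=n-k$. The conditions to the right of this index involve $\Delta_1,\dots,\Delta_k$, and have probability $A_k(q)$. The conditions to the left are
$$\Delta_{k+1}+\dots+\Delta_{k+j}<js,\qquad1\le j\le n-k.$$

Consider a first failure at $j=m$. The tail of $\Delta_{k+m}$ is its density divided by $k+m$. So the probability of this failure is $(k+m)^{-1}$ times the density of $X_{m:k+m}$ at $ms$, on the event that $X_{j:k+m}>js$ for $j<m$. By (3.6) that density is $\binom{k+m}mmC_m(q)q^{mk}$. Summing over $m$ gives (3.4).

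For (iv), we decompose $\{U_n(1/(ns))\in du\}$, $u>0$, according to the rank $m$ of the observation at $u$. There are $m\binom nm$ labellings. The observation at $u$ contributes $e^{-u}du$, and those to its right contribute $e^{-(n-m)u}A_{n-m}(q)$. The other $m-1$ must lie in $[0,u]$, with at least $j$ of them in $(u-js,u]$ for each $1\le j\le m\wedge(u/s)$.

A first failure at $j$ means that $m-j$ of these points lie in $[0,u-js]$, while the other $j-1$ lie in $[0,u]$ and meet the first $j-1$ requirements. For $u=js$, (3.6) shows that the latter event has probability $q^{-j}C_j(q)$. Shifting to a general $u\ge js$ multiplies this by $e^{-(j-1)(u-js)}$. Thus the $m-1$ points contribute $Q_m(u)$, and (1.1) gives (3.5). $\square$

## 4. LIMITING BEHAVIOR OF THE GRAPH PROCESS.

Theorem 2.2 makes the limit theory of the estimator available for every system of rules.

**THEOREM 4.1.** *For each $n$ take a system of rules with unit weights and with $F_v=F$, where $F$ is fixed and continuous, and either $h=\infty$ or $F(h)=1$. Suppose that $F$ is twice continuously differentiable near $t_0>0$, that $a=F'(t_0)>0$ and $b=-\frac12F''(t_0)>0$, and that $t_0$ is the only maximizer of $F(t)-at$. Put*
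$$\delta_n=\Big(\frac a{b^2n}\Big)^{1/3},\qquad s_n(y)=\frac1{n(a-2b\delta_ny)}.$$
*Then, in the Skorokhod $J_1$ topology of $D[-K,K]$, for every $K>0$,*

$$\frac{n(1-F(t_0))-R_n(s_n(\cdot))}{na\delta_n}\ \xrightarrow{\mathcal L}\ V. \tag{4.1}$$

*Remark 4.1.* In Models A and B, except when $D_v\equiv1$, the hypotheses hold at every interior point of the support. No moments of $\Lambda_v$ or $D_v$ are needed. The deletions of size of order $n^{2/3}$, together with their times, converge to the jumps of $V$.

*Remark 4.2.* Let all arcs arrive at rate one, and take $t_0=\log\gamma$ with $\gamma>1$. Then $\delta_n=(4\gamma/n)^{1/3}$, and
$$\delta_n^{-1}\{1-s_n(y)R_n(s_n(y))\}\ \xrightarrow{\mathcal L}\ V(y)-y .$$
A graph with $k$ vertices and small arc probability $s$ is critical when $sk=1$. So the deletions hold the process inside the critical window. Its position in the window is stationary in the limit, and has Chernoff's distribution.

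*Proof.* We may use the threshold rules, for which (2.2) holds. The rest is the localization argument of Groeneboom (1985), with attention to the jumps. Put
$$Y_n(z)=\{F_n(t_0+\delta_nz)-F_n(t_0)-a\delta_nz\}/(b\delta_n^2).$$
By the central limit theorem for the local empirical process, $Y_n$ converges in law to $Y(z)=W(z)-z^2$, uniformly on compact sets. The last maximizer of $Y_n(z)+2yz$ is
$$V_n(y)=\{U_n(a-2b\delta_ny)-t_0\}/\delta_n,$$
which is nondecreasing in $y$.

By the Glivenko–Cantelli theorem, $\delta_nV_n(\pm K)\to0$ in probability. For some $\eta>0$ and all $|z|,r\le\eta/\delta_n$ we have
$$EY_n(z)\le-z^2/2,\qquad E\sup_{|z|\le r}|Y_n(z)-EY_n(z)|^2\le Cr.$$
For $16K\le r\le\eta/\delta_n$, Chebyshev's inequality bounds $P\{r/2\le|V_n(\pm K)|\le r\}$ by $C'r^{-3}$. Summing over dyadic $r$ shows that $V_n(\pm K)$ is tight.

Almost surely there is no $y$ for which $Y(z)+2yz$ has three maximizers. They would lie in disjoint closed rational intervals $I_1<I_2<I_3$. The path on $I_1\cup I_2$ determines the unique $y$ at which the first two maxima agree. The third maximum then equals them with probability zero, because of the independent Gaussian increment between $I_2$ and $I_3$.

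Passing to a subsequence and using an almost sure representation, we may assume that $Y_n\to Y$ locally uniformly and that $V_n(\pm K)$ is bounded. Whenever $y_n\to y$ in $[-K,K]$, each limit point of $V_n(y_n)$ maximizes $Y(z)+2yz$, and so equals $V(y-)$ or $V(y)$. Hence the monotone functions $V_n$ converge at the continuity points of $V$, which almost surely include $\pm K$. They also cross each jump of $V$ asymptotically in a single jump. This is $J_1$ convergence.

Finally, $\sup|F_n-F|=O_p(n^{-1/2})=o_p(\delta_n)$. By (2.2), the left side of (4.1) therefore differs from $V_n$ by $o_p(1)$, uniformly on $[-K,K]$. $\square$

## 5. CRITICAL ACYCLIC GRAPHS AND A RECIPROCITY LAW.

Dovgal et al (2024) showed by complex analysis that the critical Erdős–Rényi directed graph is acyclic with a probability of order $n^{-1/3}$, and found the constant as an Airy integral. The strong components of that graph were treated by Goldschmidt & Stephenson (2023). Relation (2.7) gives the probability of being acyclic for inhomogeneous graphs as well, including weights of infinite variance.

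We extend Model A by letting $v\to w$ arrive at rate $\Lambda_v\mu_w$. The $\mu_w$ are i.i.d., positive, and independent of the $\Lambda_v$. Given the $\mu_w$, this is a system of rules with these weights and the same $F$. In Model B we keep $\mu_w=1$ but allow $D_v=0$; then $F$ is constant on $[h,\infty)$ and has its remaining mass at $\infty$. In both models $F$ is concave. We assume that, as $t\downarrow0$,

$$F(t)=t-(c+o(1))t^\alpha,\qquad Ee^{-t\mu_1}=1-t+(d+o(1))t^\beta, \tag{5.1}$$

with $\alpha,\beta\in(1,2]$ and $c,d>0$. In Model A this says that both weights have mean one and are normally attracted to stable laws, where index 2 means a finite second moment. Unit weights have $\beta=2$ and $d=\frac12$.

Let $Z$ be the Lévy process without negative jumps for which $Ee^{-tZ(z)}=\exp(d\,z\,t^\beta)$, $t\ge0$. For $\theta\in\mathbb R$ put
$$\phi(z)=cz^\alpha-\theta z,\qquad\kappa=\frac{(\alpha-1)(\beta-1)}{\alpha\beta-1},\qquad s_n=\frac1{n(1-\theta n^{-\kappa})}.$$

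**THEOREM 5.1.** *Assume (5.1), and in Model B assume $ns_n\le h$. Let $P_n$ be the probability, averaged over the weights or degrees, that no cycle has formed by time $s_n$. Then $n^\kappa P_n\to\rho(\theta)\in(0,\infty)$, where*

$$\rho(\theta)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}E\big[\phi(\varepsilon)-Z(\varepsilon);\ Z<\phi\text{ on }[\varepsilon,\infty)\big]. \tag{5.2}$$

*If $\beta=2$, then*

$$\rho(\theta)=d\,\lim_{x\downarrow0}x^{-1}P\{Z<x+\phi\text{ on }[0,\infty)\}. \tag{5.3}$$

*If $\alpha=\beta=2$, then $\rho(\theta)=\frac12\omega\,u_2(-\theta/(2\omega))$, with $\omega=(2cd)^{1/3}$.*

*Remark 5.1.* Take Model B with $h=ED_1=1$ and $\theta=0$. It follows that a graph with i.i.d. out-degrees of mean one and variance $\tau^2\in(0,\infty)$, and with independent uniform heads, is acyclic with probability asymptotic to
$$2^{-4/3}u_2(0)\,(\tau^2/n)^{1/3}.$$
Chernoff's density at zero is $\frac12u_2(0)^2\approx0.7583$, so the numerical factor is about $0.4887$. Poisson degrees give the case treated by Dovgal et al (2024).

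*Remark 5.2.* After (2.7), the proof uses only (5.1) and the concavity of $F$. With unit weights it thus also gives the asymptotic behavior of $P\{f_n(0+)<1-\theta n^{-\kappa}\}$ for any decreasing density satisfying (5.1).

*Proof.* Let $S$ be as in (2.7), and put
$$\delta=n^{-(\beta-1)/(\alpha\beta-1)},\qquad b_n=n\delta^\alpha=(n\delta)^{1/\beta},$$
so that $\delta^{\alpha-1}=b_n/(n\delta)=n^{-\kappa}$. Define
$$Z_n(z)=\frac{S(\delta z)-nF(\delta z)}{b_n},\qquad\phi_n(z)=\frac{\delta z/s_n-nF(\delta z)}{b_n}.$$
By (2.7), $P_n=P\{Z_n<\phi_n\text{ on }(0,\infty)\}$. The functions $\phi_n$ are convex, vanish at zero, and tend to $\phi$ locally uniformly.

We first treat the range $z\ge\varepsilon$. As a process, $b_nZ_n(z)$ has the law of
$$\sum_{i\le nF_n(\delta z)}(\mu_i-1)+n(F_n-F)(\delta z),$$
with the $\mu_i$ independent of $F_n$. Also $F_n(\delta z)/\delta\to z$ locally uniformly in probability. The functional limit theorem for i.i.d. sums gives $Z_n\xrightarrow{\mathcal L}Z$. For $\beta<2$ the second term is negligible. For $\beta=2$ the two terms give independent Brownian motions with variances $2d-1$ and $1$.

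Fix $1<r<\beta$. We have the standard maximal inequalities
$$E\max_{j\le k}\Big|\sum_{i\le j}(\mu_i-1)\Big|^r\le Ck^{r/\beta},\qquad E\sup_{u\le t}|n(F_n-F)(u)|^2\le CnF(t).$$
Together with $F(t)\le t$ and Jensen's inequality, they yield

$$E\sup_{z\le K}|Z_n(z)|^r\le CK^{r/\beta},\qquad K\ge1. \tag{5.4}$$

For large $K$ and all large $n$, convexity gives $\phi_n(z)\ge z$ on $[K,\infty)$. By (5.4), applied on dyadic intervals, $Z_n$ reaches $\phi_n$ there with probability at most $CK^{r/\beta-r}$. Similarly $Z(z)/z\to0$ almost surely.

The variable $\sup_{[\varepsilon,K]}(Z-\phi)$ has no atom, because $Z(\varepsilon)$ has a density and is independent of the later increments. By (5.4), $Z_n(\varepsilon)$ is uniformly integrable. Consequently

$$\varepsilon^{-1}E\big[\phi_n(\varepsilon)-Z_n(\varepsilon);\ Z_n<\phi_n\text{ on }[\varepsilon,\infty)\big]\to\rho_\varepsilon, \tag{5.5}$$

where $\rho_\varepsilon<\infty$ is the expression under the limit in (5.2).

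For $z\le\varepsilon$ we use the ballot theorem of Takács (1967). It states that if fixed positive masses with sum $M$ are placed at independent uniform points of $[0,1]$, their cumulative sum stays below the line $u\mapsto Lu$ on $(0,1]$ with probability $(1-M/L)_+$.

Put $t_1=\delta\varepsilon$. Condition on the weights and on the labels and values of the observations exceeding $t_1$. For the other observations, the variables $F(X_v)/F(t_1)$ are independent and uniform. By concavity,
$$F(t)\le t\le t_1F(t)/F(t_1),\qquad0\le t\le t_1.$$
So the conditional probability that $S(t)<t/s_n$ on $(0,t_1]$ lies between

$$\Big(1-\frac{s_nS(t_1)}{F(t_1)}\Big)_+\quad\text{and}\quad\Big(1-\frac{s_nS(t_1)}{t_1}\Big)_+. \tag{5.6}$$

These bounds differ by at most $1-F(t_1)/t_1=(c+o(1))\varepsilon^{\alpha-1}n^{-\kappa}$. The upper one equals
$$\frac{n^{-\kappa}}{1-\theta n^{-\kappa}}\ \varepsilon^{-1}\big(\phi_n(\varepsilon)-Z_n(\varepsilon)\big)_+.$$
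By (5.5), all limit points of $n^\kappa P_n$ lie in $[\rho_\varepsilon-c\varepsilon^{\alpha-1},\rho_\varepsilon]$. This holds for every $\varepsilon>0$, so $n^\kappa P_n$ and $\rho_\varepsilon$ converge to the same finite limit.

The lower bound in (5.6), with $\varepsilon=1$, gives in the same way
$$\rho(\theta)\ge E\big[(-\theta-Z(1))_+;\ Z<\phi\text{ on }[1,\infty)\big].$$
This is positive, since $Z(1)$ is unbounded below and independent of the finite variable $\sup_{z\ge1}\{Z(z)-Z(1)-\phi(z)\}$.

Now let $\beta=2$, so that $Z=(2d)^{1/2}W$. Given $Z$ on $[\varepsilon,\infty)$, the path stays below the segment from $(0,x)$ to $(\varepsilon,x+\ell)$ with probability
$$1-\exp\{-x(x+\ell-Z(\varepsilon))_+/(\varepsilon d)\}.$$
On $[0,\varepsilon]$ the function $\phi$ lies between its tangent at zero ($\ell=-\theta\varepsilon$) and its chord ($\ell=\phi(\varepsilon)$). By dominated convergence, all limit points of the right side of (5.3) lie in $[\rho_\varepsilon-c\varepsilon^{\alpha-1},\rho_\varepsilon]$. This proves (5.3).

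If also $\alpha=2$, the substitution $z=(2d/c^2)^{1/3}z'$ and Brownian scaling turn (5.3) into (1.2), with the stated constants. $\square$

A graph is acyclic if and only if its reversal is. This symmetry cannot be seen in the concave majorant, where the $\mu_v$ make up the noise and the $\Lambda_v$ determine the curve being estimated.

**THEOREM 5.2.**

(i) *Let $e_1,\dots,e_n$ be independent standard exponentials, and let $\lambda_v,\mu_v>0$ be fixed. Then*
$$\sup_{t>0}\frac1t\sum_v\mu_v1_{\{e_v\le\lambda_vt\}}\ \overset{\mathcal L}{=}\ \sup_{t>0}\frac1t\sum_v\lambda_v1_{\{e_v\le\mu_vt\}}.$$

(ii) *Let $L_1$ and $L_2$ be nonzero subordinators without drift or killing, with Laplace exponents $\Phi_1$ and $\Phi_2$. Then*
$$\sup_{t>0}\frac{L_1(\Phi_2(t))}t\ \overset{\mathcal L}{=}\ \sup_{t>0}\frac{L_2(\Phi_1(t))}t.$$

(iii) *Write $\rho_{\alpha,\beta}$ for the function (5.2) with $c=d=1$. Then $\rho_{\alpha,\beta}=\rho_{\beta,\alpha}$ for all $\alpha,\beta\in(1,2]$.*

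*Proof.* Let $v\to w$ arrive at rate $\lambda_v\mu_w$. This is a system of rules with $F_v(t)=1-e^{-\lambda_vt}$. By (2.7), the left side of (i) has the law of the reciprocal of the time of the first cycle. Reversing all arcs preserves that time and interchanges $\lambda$ and $\mu$. This proves (i).

For (ii), suppose first that the Lévy measures $\Pi_1,\Pi_2$ have finite masses $r_1,r_2$. Take a Poisson number of vertices, with mean $r_1r_2$, and independent $\mu_v\sim\Pi_1/r_1$ and $\lambda_v\sim\Pi_2/r_2$. The points $(e_v/\lambda_v,\mu_v)$ form a Poisson process with intensity $d\Phi_2\times\Pi_1$. So the first sum in (i) is a copy of $L_1(\Phi_2(\cdot))$, and likewise the second is a copy of $L_2(\Phi_1(\cdot))$.

In general, discard the jumps smaller than $\varepsilon$ from both subordinators and let $\varepsilon\downarrow0$. The first composed process increases to a limit between $L_1(\Phi_2(t)-)$ and $L_1(\Phi_2(t))$. Since $\Phi_2$ is strictly increasing, these two give the same supremum. The same holds with the indices interchanged, and (ii) follows.

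For (iii), apply Theorem 5.1 to Model A and to its reversal, noting that $\kappa$ is symmetric in $\alpha$ and $\beta$. Weights with $c=d=1$ exist. For index 2 take the standard exponential law. For an index $\alpha<2$ take any positive variable with mean one and tail asymptotic to $x^{-\alpha}/|\Gamma(1-\alpha)|$. $\square$

*Remark 5.3.* The function $\rho_{2,\beta}$ is the analogue of $u_2$ for a stable process with upward jumps under a parabola, a problem governed by a nonlocal operator. By (iii) and (5.3) it equals
$$\lim_{x\downarrow0}x^{-1}P\{\sqrt2\,W(z)<x+z^\beta-\theta z\text{ for all }z\ge0\},$$
which is a boundary derivative for the ordinary heat equation. Brownian motion under a parabola, the case of Chernoff and Groeneboom, is its own dual.
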